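# Credit Assignment Across Queries via Back Pay

Claude

*Autonomous unpublished manuscript*

## Abstract

Harris, Prasad and Trockman propose dividing the reward for each AI-generated response according to the least core of a game among the creators in its context window. We ask whether such payments remain stable when they are added up over many queries. Suppose that, in hindsight, the total reward could have been divided so that no coalition is underpaid. With contexts of $k$ creators, paying the least core of each query can still underpay a coalition by a $1-O(\log^2 k/k)$ fraction of all reward. The best per-query rule has deficit $1-\Theta(\sqrt{\log k/k})$. Even with unlimited memory, every online rule that pays only the creators currently in context has worst-case deficit $1-o(1)$. If earlier contributors may also be paid, the optimal worst-case deficit over $T$ queries is exactly $\frac12-\frac1{2T}$. We extend this exact value to every payout schedule and every level of hindsight instability.

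## 1 Introduction

A platform that generates content from other people's work must decide how to pay them. Harris, Prasad and Trockman [HPT26] model one query as a cooperative game among the creators in the context window. They pay according to the *least core*, which minimizes the largest amount by which any coalition is underpaid. The purpose is to leave creators with little reason to defect.

Creators, however, seldom defect from a single query. A group of publishers that starts its own search product, or licenses its archives to a rival, does so for all queries at once. It compares its *total* pay with the *total* value it could have produced alone. The relevant game is then the average of the per-query games, which we call the *pooled game*. The least core is not additive, and the platform must pay for early queries before it sees later ones. This leads to the following question:

> **Q:** *How close to the least core of the pooled game can a platform get, if it pays as queries arrive and cannot take money back?*

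The answer depends on who may be paid. Call a stream of queries *balanced* if its pooled game has a nonempty core. On such a stream, a platform with foresight can satisfy every coalition while dividing each reward within that query's context (Lemma 2.5). Without foresight, the optimal worst-case deficits are as follows, as fractions of the total reward.

| Class of rules | I.i.d. queries with balanced mean, $T\to\infty$ | Arbitrary balanced streams |
|---|---|---|
| Sees only the current query | $1-\Theta(\sqrt{\log k/k})$ | $1-\Theta(\sqrt{\log k/k})$ |
| Has memory, pays only the current context | $0$ | $1-k^{-\Theta(1)}$ |
| Has memory, may pay earlier contributors | $0$ | $1/2$, as $k,T\to\infty$ |

We first study per-query rules (Section 3). All of them can leave a coalition almost unpaid although it could have answered every query alone. The least core is not the best of them: the share it guarantees to such a coalition is roughly the square of the optimal share.

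Next we allow memory (Section 4). It solves the problem for i.i.d. queries, but on arbitrary streams the deficit still tends to one, even if the pooled core is nonempty at every moment. In particular, no online rule with the null-player property has a guarantee bounded away from one.

Finally we allow *back pay*: the reward from a query may go to creators who appeared only in earlier queries (Section 5). One least-core computation per query then gives deficit below $1/2$. The analysis of this rule is short. The main work is to show that no online rule does better, in any round.

### 1.1 Related Work

Yan and Procaccia [YP21] advocate the least core for valuing data and features, and [HPT26] adapt it to context windows. Kera, Yamauchi and Nagarajan [KYN26] study which point of the least core to select. These papers concern one game at a time. Harris et al. note that their rule is not linear, and Section 3 measures the cost of this.

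Comparing total pay with total value is standard in dynamic cooperative games. It underlies the classical core of Kranich, Perea and Peters [KPP05] and the fair core of Lehrer and Scarsini [LS13], who observe that games with empty cores can average to a game with a nonempty one. In these models the planner knows the future games or the law that generates them. In the online cooperative games of [AGS25], it is the players of one game who arrive over time.

The closest online framework is that of Mannor, Perchet and Stoltz [MPS14], of which our problem is an instance with one coordinate per coalition. They show that the best target in hindsight is unattainable in general. They show that its concave envelope is attainable, and they improve on it with targets obtained by convexifying a response function. In our setting a response function is a per-query rule. By Theorem 3.1, each of these targets permits deficit $1-o(1)$ at some balanced game. Theorem 5.3 lowers this to $1/2$, which is optimal. We know of no earlier guarantee bounded away from one.

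Several of our ingredients are familiar. Section 3 uses the tribes functions of Ben-Or and Linial [BL85], and hides a coalition by symmetry as in the cost-sharing lower bounds of [IMM08]. Proposition 4.1 is a standard primal-dual argument (see [AD15]), included for contrast. Algorithm 1 is a variant of "be the leader" [KV05]. Revealing a random target by successive elimination goes back at least to [KVV90]. The new difficulty in our lower bounds is to hide a coalition while keeping all $2^n$ core constraints satisfiable.

## 2 Setting and Background

Let $N$ be a set of $n$ creators. A *game* is a monotone function $v:2^N\to[0,1]$ with $v(\emptyset)=0$ and $v(N)=1$. It is *binary* if it takes values in $\{0,1\}$, and then $S$ *wins* if $v(S)=1$. In the *unanimity game* on $K$, the winning coalitions are the supersets of $K$.

A *query* is a pair $(C,v)$ of a context $C\subseteq N$ and a game satisfying $v(S)=v(S\cap C)$. We write $\Delta(C)$ for the probability vectors supported on $C$, and $u(S)=\sum_{i\in S}u_i$.

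**Definition 2.1 (Least core).** The *deficit* of a payment vector $u$ is $\operatorname{def}(v,u)=\max_{S\subseteq N}\,(v(S)-u(S))$. Let $\varepsilon^*(v)=\min_{u\in\Delta(N)}\operatorname{def}(v,u)$. The minimizers form the *least core*. If $\varepsilon^*(v)=0$, the game is *balanced* and the minimizers form its *core*.

**Definition 2.2 (Pooled game).** For a stream of queries $(C_1,v_1),\dots,(C_T,v_T)$, let $W_t=v_1+\dots+v_t$. The *pooled game* is $\bar v=W_T/T$. The *pooled deficit* of payments $u_1,\dots,u_T\in\Delta(N)$ is $\operatorname{def}(\bar v,\bar u)$, where $\bar u=\frac1T\sum_t u_t$. The stream is *balanced* if $\bar v$ is.

**Example 2.3.** There are three creators. The first query needs creators 1 and 2, and the second needs any two creators. The vector $(\frac12,\frac12,0)$ lies in the pooled core. The least core of the second query is the equal split. Paying query by query therefore gives $\{1,2\}$ only $5/6$ of the reward, although its pooled value is $1$.

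**Definition 2.4 (Rules).** An *online rule* chooses $u_t\in\Delta(N)$ after seeing queries $1,\dots,t$. It is *in-context* if always $u_t\in\Delta(C_t)$. It is *per-query* if $u_t=f(C_t,v_t)$ for a fixed map $f$.

Rules may be randomized. Our lower bounds allow them exact value functions and unlimited computation, and use streams that do not react to the payments. With foresight, the restriction to the context costs little.

**Lemma 2.5.** Let $(C,v)$ be a random query with mean game $V=\mathbb E v$. There are vectors $x_C\in\Delta(C)$ with $\operatorname{def}(V,\mathbb E x_C)\le2\varepsilon^*(V)$.

All proofs are in the appendices.

## 3 Instability of Per-Query Rules

A per-query rule $f$ ignores the order of the queries, so here we replace the stream by a distribution. The pooled deficit is then $\operatorname{def}(\mathbb Ev,\mathbb Ef(C,v))$, and the distribution is balanced if $\mathbb Ev$ is. This covers both finite streams and the long-run limit of i.i.d. streams.

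An equal split of a context of size at most $k$ has deficit at most $1-1/k$. Hence so does the least core, on each query and in the pooled game. This trivial bound is nearly tight.

**Theorem 3.1.** Consider balanced distributions whose contexts have at most $k$ creators, for $k$ sufficiently large.

1. On one such distribution, every rule that pays a least-core allocation of each query has pooled deficit $1-O(\log^2k/k)$.
2. For $n=k^2$, every per-query rule has pooled deficit $1-O(\sqrt{\log k/k})$ on some such distribution.
3. For every $n$, some in-context per-query rule has pooled deficit at most $1-\frac1{16}\sqrt{\ln k/k}$ on all such distributions.

The distributions in parts 1 and 2 consist of binary games and can be realized by finite streams.

Part 1 does not depend on tie-breaking, so it applies to the egalitarian least core of [HPT26]. The rule in part 3 splits half the reward equally over the context. It pays the other half by the least core of the binary game $\mathbf 1[v\ge1/2]$.

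The lower bounds depend on complementarities among creators. If every $v_t$ is submodular, its Shapley value satisfies $u_t(A)\le v_t(A)$ for all $A$. For $u^*$ in the pooled least core, this gives
$$\bar u(S)\ge1-\bar v(N\setminus S)\ge u^*(S)-\varepsilon^*(\bar v)\ge\bar v(S)-2\varepsilon^*(\bar v).$$

## 4 In-Context Rules with Memory

A rule with memory can notice that a coalition keeps winning and start to favor its members. For i.i.d. queries this is enough.

**Proposition 4.1.** For each $T$ there is an in-context rule whose expected pooled deficit is at most $2\varepsilon^*(V)+\sqrt{2n\ln2/T}$ whenever the queries are i.i.d. with mean game $V$.

For general streams, memory does not prevent almost complete instability.

**Theorem 4.2.** Let $m$ be a sufficiently large integer, $n=m^{10}+m^7$, and $T$ any positive multiple of $m^2+4m$. For every in-context rule there is a stream of $T$ binary queries, *every prefix of which is balanced*, on which the expected pooled deficit is at least $1-6/m$.

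The stream reveals a hidden coalition one block at a time. Each block leaves the context at the moment it is identified, so the rule learns whom to pay only when it can no longer pay them. To keep the core nonempty, each wrong guess about the hidden coalition requires its own random set of additional creators. A coalition that wins through many wrong guesses must contain many of these sets, and therefore most of each later block.

The *null-player property* requires paying nothing to a creator who changes no coalition's value in the current query. Creators outside the context are null, so we obtain the following.

**Corollary 4.3.** Every online rule with the null-player property has worst-case pooled deficit $1-O(n^{-1/10})$ on balanced streams.

## 5 Optimal Stability via Back Pay

We now allow payments to earlier contributors. Our rule pretends that every future query will need all creators, and pays the least core of the resulting pooled game.

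> **Algorithm 1: Cumulative least core.** After query $t$, pay
> $$u_t\in\operatorname*{argmin}_{u\in\Delta(C_1\cup\dots\cup C_t)}\ \max_{S\subseteq N}\Big(\frac{W_t(S)}{T}-u(S)\Big).$$

The algorithm knows $T$ but not $\varepsilon^*(\bar v)$. Its guarantee is optimal in all rounds simultaneously, however a coalition's value is spread over time. Write $x_+=\max(x,0)$.

**Theorem 5.1.**

1. On every stream, for all $S$ and $t$, Algorithm 1 satisfies
$$u_t(S)\ge\Big(\frac{W_t(S)}T-\varepsilon^*(\bar v)\Big)_+.$$
2. Let $\varepsilon,\alpha_1,\dots,\alpha_T\in[0,1]$, let $P\ge3$ be an integer, and let $n\ge3P^4\ln P$. There is a random stream with $\varepsilon^*(\bar v)\le\varepsilon$, together with a random coalition $K$ having $v_t(K)\ge\alpha_t$ for all $t$, such that every online rule satisfies
$$\mathbb E\,u_t(K)\le\Big(\frac{\alpha_1+\dots+\alpha_t}T-\varepsilon\Big)_++\frac3P\qquad\text{for all }t.$$
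The games are binary if all $\alpha_t\in\{0,1\}$.

Because the theorem holds round by round, it also determines the benefit of delaying or subsidizing payments. A *schedule* is a vector $\beta\in\mathbb R_{\ge0}^T$, under which the total payment is $\bar u=\sum_t\beta_tu_t$. So far we have used $\beta_t=1/T$.

**Corollary 5.2.** Fix $T$, a schedule $\beta$, and $\varepsilon\in[0,1]$. On streams with $\varepsilon^*(\bar v)\le\varepsilon$, the supremum over $n$ of the minimax expected pooled deficit is
$$\max_{a\in[0,1]}\Big\{a-\sum_{t=1}^T\beta_t\Big(a-\varepsilon-1+\frac tT\Big)_+\Big\}.$$
Algorithm 1 meets this bound for all $\beta$ and $\varepsilon$. In particular:

- **Immediate payment.** For $\beta_t=1/T$ and $\varepsilon=0$, the value is $\frac12-\frac1{2T}$. For general $\varepsilon$ it is at most $\frac12+\varepsilon-\frac{\varepsilon^2}2$, and tends to this as $T\to\infty$.
- **Escrow.** If the reward of the first $\rho T$ queries is held until the end and $\varepsilon=0$, the value tends to $(1-\rho)^2/2$.
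- **Subsidy.** If $\beta_t=B/T$ with $B\ge1$ and $\varepsilon=0$, the value tends to $1/(2B)$.

Each step of Algorithm 1 is a least-core linear program of the kind studied in [HPT26]. If the value functions are estimated to within $\eta$ and each program is solved to within $\eta$, part 1 holds with $\varepsilon^*(\bar v)+3\eta$ in place of $\varepsilon^*(\bar v)$.

### 5.1 Unknown Horizons

The constant $1/2$ does not require knowledge of $T$.

> **Algorithm 2: Horizon-free back pay.** After query $t$, choose $u_t\in\Delta(C_1\cup\dots\cup C_t)$ and $c$ to maximize $c$, subject to $u_t(S)\ge c\,W_t(S)$ for all $S$ with $W_t(S)\ge t/2$.

**Theorem 5.3.** At every time $T$, Algorithm 2 has pooled deficit at most $\frac12+2\varepsilon^*(W_T/T)$.

We also determine what back pay achieves on the class of streams in Theorem 4.2.

**Theorem 5.4.** Suppose every prefix of the stream is balanced. Paying a core allocation of $W_t/t$ at each time $t$ keeps the pooled deficit at most $1/e$. No online rule guarantees a smaller constant for all $n$ and $T$, even on binary games with $T$ known.

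## 6 Conclusions

A platform whose creators can leave for all queries at once should measure stability in the pooled game. Optimizing each query separately gives almost no guarantee in that game. For stationary traffic, memory is sufficient. For arbitrary traffic, a guarantee bounded away from one requires paying creators who did not contribute to the current response, and the cumulative least core does so optimally.

These are worst-case results, and we have not measured pooled deficits on real traffic. Our algorithms also inherit the cost of optimizing over exponentially many coalitions. One quantitative gap remains: for in-context rules with memory, the exponent in $1-k^{-\Theta(1)}$ lies between $1/10$ and $1/2$.

## A Appendix for Section 2: Setting and Background

**Proof of Lemma 2.5.** Let $u^*$ lie in the least core of $V$, and let $\varepsilon=\varepsilon^*(V)$. If $C\cap A=\emptyset$, then $v(N\setminus A)=1$. The constraint for $N\setminus A$ therefore gives
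$$u^*(A)\le\Pr[C\cap A\ne\emptyset]+\varepsilon.$$

Build a network with an arc of capacity $u_i^*$ from the source to each creator $i$. Join $i$ to each context containing it by an arc of infinite capacity. Join each context to the sink by an arc whose capacity is its probability. A finite cut whose source side contains exactly the creators in $A$ has capacity at least
$$1-u^*(A)+\Pr[C\cap A\neq\emptyset]\ge1-\varepsilon.$$
So there is a flow of value at least $1-\varepsilon$.

Let each context pay its members according to this flow, and spend its remaining capacity on any member. Dividing by its probability defines $x_C$. Since at most $\varepsilon$ of the source capacity is unused, $\mathbb Ex_C(S)\ge u^*(S)-\varepsilon\ge V(S)-2\varepsilon$. ∎

## B Appendix for Section 3: Instability of Per-Query Rules

Parts 1 and 2 of Theorem 3.1 share a construction. Let $n=k^2$ and fix $K\subseteq N$ with $|K|=k$. Put $L=\lceil\ln2k\rceil$ and $b_j=2^{j+1}L$. Let $J$ be the largest integer with $4b_J\le k$, so that $2^{-J}<16L/k$.

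A *template of type $j$* has at most $k$ positions, some of them *marked*, and at most $k$ sets of positions called *teams*. Each team contains at least $b_j$ marked positions, and some team is entirely marked. To *plant* the template, map the marked positions into $K$ and the others into $N\setminus K$ by uniformly random injections. The image is the context, and a coalition wins if it contains the image of a team.

Given one template of each type $j=1,\dots,J$, define a distribution $\mathcal D_K$ as follows. With probability $2^{-j}$, plant the template of type $j$. With the remaining probability $2^{-J}$, use the unanimity game on $K$, with context $K$. The coalition $K$ wins every query. All probabilities are rational, so $\mathcal D_K$ is realized by a finite stream.

**Lemma B.1.** The uniform vector on $K$ lies in the core of the mean game of $\mathcal D_K$.

*Proof.* Let $|S\cap K|=pk$ and $\delta=1-p$. We must show that $S$ wins with probability at most $p$. This is trivial if $\delta=0$, so assume $\delta>0$. Then $S$ loses the unanimity query. By a union bound over teams, it wins a query of type $j$ with probability at most $kp^{b_j}$.

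- If $p\le1/2$, then $kp^{b_j}\le pk2^{1-4L}\le p$ for every $j$.
- If $2^{-j-1}<\delta\le2^{-j}$ with $1\le j\le J$, then $S$ wins each type $i\ge j$ with probability at most $ke^{-\delta b_i}\le ke^{-L}\le1/2$. These types and the unanimity query have total probability $2^{1-j}$. So $S$ loses with probability at least $2^{-j}\ge\delta$.
- If $\delta\le2^{-J}$, the unanimity query alone has probability at least $\delta$. ∎

**Proof of Theorem 3.1, part 1.** For type $j$, let $m=\lfloor k/(4b_j)\rfloor\ge1$. Take teams $0,1,\dots,2m$, each with $b_j$ marked positions of its own. Pair up teams $1,\dots,2m$, and give each pair one shared unmarked position. This uses $(2m+1)b_j+m\le k$ positions.

Paying $1/(m+1)$ to team $0$ and to each shared position gives every team $1/(m+1)$. So every least-core allocation gives every team at least this much. Let $U_0,U_1,U_2$ be its total payments to team $0$, to the other marked positions, and to the shared positions. Then
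$$U_0\ge\frac1{m+1},\qquad \frac{U_1}2+U_2\ge\frac m{m+1},\qquad U_0+U_1+U_2\le1.$$
These force $U_1=0$ and $U_0=1/(m+1)\le4b_j/k$. The mean payment to $K$ is therefore at most
$$\sum_{j=1}^J2^{-j}\cdot\frac{4b_j}k+2^{-J}\le\frac{8LJ+16L}k=O\Big(\frac{\log^2k}k\Big).\qquad∎$$

**Proof of part 2.** For type $j$, let $m=\lfloor\sqrt{k/b_j}\rfloor$. Take $m$ disjoint teams of $mb_j$ positions each. Mark all of the first team and $b_j$ positions in every other team. At most a $2/m$ fraction of the positions is marked.

Choose $K$ uniformly at random and draw a query from $\mathcal D_K$. Given the type, the joint law of $K$ and the query is invariant under permutations of $N$. The permutations that fix the query act transitively on its context, and also on the complement of its context. So, given the type and the query, a creator in the context belongs to $K$ with probability at most $2/m$. For a creator outside the context this probability is at most $k/(k^2-k)\le2/m$.

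Any per-query rule therefore pays $K$ at most $2/m\le4\sqrt{b_j/k}$ in expectation on type $j$. Its overall expected payment to $K$ is at most
$$\sum_{j=1}^J2^{-j}\cdot4\sqrt{2^{j+1}L/k}+2^{-J}=O\big(\sqrt{\log k/k}\big).$$
Some fixed $K$ satisfies the same bound, and $\mathcal D_K$ is balanced by Lemma B.1. ∎

**Proof of part 3.** Let $\theta=\frac14\sqrt{\ln k/k}$. For a query $(C,v)$, call $A\subseteq C$ *sufficient* if $v(A)\ge1/2$, and let
$$q=\max_{u\in\Delta(C)}\ \min_{A\text{ sufficient}}u(A).$$
The rule pays the average of a maximizer and the uniform vector on $C$.

Let $u^*$ lie in the core of $V=\mathbb Ev$. Coalitions with $V(S)<0.99$ satisfy the claimed bound for large $k$, so fix $S$ with $V(S)\ge0.99$. Call a query *poor* if $q\le\theta$ and $|S\cap C|\le\theta k$. If a query is not poor and $v(S)\ge1/2$, then $S$ is paid at least $\theta/2$. By Markov's inequality, $\Pr[v(S)<1/2]\le0.02$. It thus suffices to show that $\Pr[\text{poor}]\le0.44$, for then the mean payment to $S$ is at least $\theta/4$.

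Let $R$ consist of $N\setminus S$ together with each member of $S$ independently with probability $1/10$. Then
$$\mathbb E_RV(R)\le\mathbb E_Ru^*(R)=1-0.9\,u^*(S)\le0.11.$$
We claim that for each poor query, $R$ contains a sufficient set with probability at least $1/2$. By monotonicity this gives $\mathbb E_Rv(R)\ge1/4$, and hence $\Pr[\text{poor}]\le0.44$.

The claim is clear if some sufficient set misses $S$, so assume none does. By the minimax theorem, there is a random sufficient set $A$ that contains each creator with probability at most $q\le\theta$. Then $\mathbb E|A\cap S|\le\theta^2k$. So with probability at least $1/2$, the trace $A\cap S$ has size at most $b=2\theta^2k=(\ln k)/8$.

Among all traces of sufficient sets on $S$ that have size at most $b$, take a maximal pairwise disjoint family, with $M$ members. Its union meets every such trace, so $Mb\theta\ge1/2$. Thus $M\ge16\sqrt k/(\ln k)^{3/2}$. These $M$ traces lie in $R$ independently, each with probability at least $10^{-b}\ge k^{-0.29}$. The probability that none does is at most $\exp(-Mk^{-0.29})$, which is below $1/2$ for large $k$. If $R$ contains the trace of a sufficient set, it contains the set itself. ∎

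## C Appendix for Section 4: In-Context Rules with Memory

**Proof of Proposition 4.1.** Run exponential weights on the $2^n$ coalitions, with gains $g_t(S)=v_t(S)-u_t(S)\in[-1,1]$. This produces distributions $\mu_t$, each determined by earlier rounds, such that
$$\max_S\sum_tg_t(S)\le\sum_t\mathbb E_{S\sim\mu_t}g_t(S)+\sqrt{2Tn\ln2}$$
([CL06, Theorem 2.2], rescaled). In round $t$, pay everything to a creator $i\in C_t$ maximizing $\Pr_{S\sim\mu_t}[i\in S]$. With $x_C$ from Lemma 2.5,
$$\mathbb E_{S\sim\mu_t}g_t(S)\le\mathbb E_{S\sim\mu_t}[v_t(S)-x_{C_t}(S)].$$
Query $t$ is independent of $\mu_t$, so the right side has expectation at most $2\varepsilon^*(V)$. ∎

**Proof of Theorem 4.2.** Partition $N$ into blocks of size $m^7$: one block $X_0$, and blocks $X_{p,a}$ for $p\in[m^2]$ and $a\in[m]$. Let $\gamma=1-1/m$.

*Colorings.* For each $z\in[m]^{m^2}$ we fix a partition of $N$ into color classes $F(z,1),\dots,F(z,m)$, with the following property.

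> (∗) For $1\le d\le m^2$, distinct $z^1,\dots,z^d$, and any colors $c_1,\dots,c_d$, the set $\bigcup_iF(z^i,c_i)$ misses at most a $\gamma^d+\frac1{2m}$ fraction of each block.

To see that such partitions exist, color every creator uniformly and independently for every $z$. Each creator is then missed with probability $\gamma^d$, independently of the others. By Hoeffding's inequality, a given instance of (∗) fails with probability at most $e^{-m^5/2}$. There are $e^{O(m^4\log m)}$ instances, so a union bound applies for large $m$.

*The stream.* Define
$$A(z,c)=F(z,c)\cup\bigcup_pX_{p,z_p}.$$
Draw $y\in[m]^{m^2}$ and $c^*\in[m]$ uniformly and independently, and let $K=A(y,c^*)$. The stream has $4m$ opening phases followed by main phases $p=1,\dots,m^2$. All phases have equal length, and each repeats one query.

The opening query is the unanimity game on $N$. Main phase $p$ has context
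$$D_p=X_0\cup\bigcup_{r\ge p,\ a\in[m]}X_{r,a}.$$
In that phase, $S$ wins if $S\supseteq A(z,c)\cap D_p$ for some color $c$ and some $z$ that agrees with $y$ in its first $p-1$ coordinates.

*The coalition $K$ is underpaid.* It wins every main phase, so $\bar v(K)\ge1-4/m$. The queries up to the end of main phase $p$ depend only on $y_1,\dots,y_{p-1}$. Condition on these coordinates and on the rule's randomness. A creator in $D_p$ then lies in $\bigcup_rX_{r,y_r}$ with probability at most $1/m$, and in $F(y,c^*)$ with probability $1/m$. The same holds for every creator during the opening phases.

An in-context rule therefore pays $K$ at most $2/m$ per round in expectation. Its expected deficit is at least $1-6/m$, and this remains true for some fixed $(y,c^*)$.

*Every prefix is balanced.* This is clear for a prefix within the opening phases. Any other prefix contains all opening phases and a fraction $w_p\in[0,1]$ of each main phase $p$. Measure value and pay in units of one phase. Spread $4m$ uniformly over $X_0$, and $w_p$ uniformly over $X_{p,y_p}$ for each $p$. This distributes exactly the reward of the prefix.

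Fix $S\ne N$. It loses the opening phases. Let $f_0$ and $f_p$ be the fractions of $X_0$ and $X_{p,y_p}$ that it contains. It suffices to prove
$$\sum_{p\text{ won by }S}(1-f_p)\le4mf_0.\tag{1}$$

Let $p_1<\dots<p_d$ be the main phases that $S$ wins with $f_p<1$. We may assume $d\ge1$. Let $(z^i,c_i)$ witness the win in phase $p_i$. Then $S$ contains $X_{p_i,z^i_{p_i}}$ but not $X_{p_i,y_{p_i}}$, so $z^i$ first differs from $y$ at coordinate $p_i$. In particular, $z^1,\dots,z^d$ are distinct.

The block $X_{p_i,y_{p_i}}$ lies in $D_{p_1},\dots,D_{p_i}$, and $X_0$ lies in every context. So (∗) gives
$$1-f_{p_i}\le\gamma^i+\frac1{2m},\qquad f_0\ge1-\gamma^d-\frac1{2m}\ge\frac{1-\gamma^d}2.$$
By concavity in $d$, we have $1-\gamma^d\ge\frac d{m^2}(1-\gamma^{m^2})\ge\frac d{2m^2}$. The left side of (1) is therefore at most
$$m(1-\gamma^d)+\frac d{2m}\le2m(1-\gamma^d)\le4mf_0.\qquad∎$$

Corollary 4.3 follows by taking the largest $m$ with $m^{10}+m^7\le n$ and leaving the remaining creators out of every context.

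## D Appendix for Section 5: Optimal Stability via Back Pay

We first record a fact used for both algorithms. Let $u^*$ lie in the least core of $\bar v$, and let $M_t=C_1\cup\dots\cup C_t$. Obtain $u^{*t}\in\Delta(M_t)$ by moving all mass of $u^*$ outside $M_t$ to one member of $M_t$. Since $W_T\ge W_t$ and $W_t(S)=W_t(S\cap M_t)$,
$$u^{*t}(S)\ge u^*(S\cap M_t)\ge\frac{W_t(S)}T-\varepsilon^*(\bar v)\qquad\text{for all }S.\tag{2}$$
Part 1 of Theorem 5.1 follows, because $u^{*t}$ is feasible in Algorithm 1.

The lower bounds come from the next lemma. It constructs a shrinking family of candidate coalitions. A candidate that survives to round $t$ contains at least a $q_t$ fraction of the true coalition, which secures the core constraints. Yet no creator belongs to much more than a $q_t$ fraction of the survivors, which limits what a rule can pay.

**Lemma D.1.** Let $P\ge3$ be an integer and $n\ge3P^4\ln P$. Let $\alpha_1,\dots,\alpha_T\in[0,1]$ and $0=q_0\le q_1\le\dots\le q_T\le1$. There are a random stream, coalition $K$ and vector $u^*\in\Delta(N)$ such that:

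(a) $v_t(K)\ge\alpha_t$ for all $t$.

(b) For each $S\ne N$ there is $r\in\{0,\dots,T\}$ such that $u^*(S)\ge q_r$ and $v_t(S)=\alpha_t\mathbf 1[t\le r]$ for all $t$.

(c) Every online rule satisfies $\mathbb Eu_t(K)\le q_t+3/P$ for all $t$.

*Proof.* Let $Y=\prod_{j=1}^{P-1}[j+1]$. Give each creator $i$ a label $x(i)\in Y$, and for $y\in Y$ define
$$A_y=\{i:\ x_j(i)\ne y_j\text{ for all }j\}.$$
We choose the labels so that every $A_y$ is nonempty and, for $1\le\ell\le P$,
$$|A_y\cap A_z|\ge\frac{\ell-2}P\,|A_y|\quad\text{whenever $y,z$ agree in their first $\ell-1$ coordinates.}\tag{3}$$

Independent uniform labels have these properties with positive probability. Indeed, $\Pr[i\in A_y]=\prod_{j=1}^{P-1}\frac j{j+1}=\frac1P$. By the Chernoff bound, $|A_y|<n/(2P)$ has probability at most $e^{-n/(8P)}\le e^{-n/P^3}$. For a pair $y,z$ it is enough to check the largest admissible $\ell$, and
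$$\Pr[i\in A_z\mid i\in A_y]\ge\prod_{j=\ell}^{P-1}\frac{j-1}j=\frac{\ell-1}{P-1}\ge\frac{\ell-1}P.$$
Condition on the set $A_y$, with $|A_y|\ge n/(2P)$. By Hoeffding's inequality, (3) fails with probability at most $e^{-2|A_y|/P^2}\le e^{-n/P^3}$. The total failure probability is at most $2(P!)^2P^{-3P}<1$. Fix suitable labels.

Draw $y\in Y$ uniformly. Let $K=A_y$, and let $u^*$ be uniform on $K$. Put
$$\ell_t=\min\{P,\ \lceil Pq_t\rceil+2\}.$$
Call $z$ *live* at time $t$ if it agrees with $y$ in its first $\ell_t-1$ coordinates. Every context is $N$, and $v_t(N)=1$. For $S\neq N$, let $v_t(S)=\alpha_t$ if $S\supseteq A_z$ for some live $z$, and $v_t(S)=0$ otherwise. These functions are games, and (a) holds because $y$ is always live.

For (b), the live sets shrink over time, so the times at which $S$ contains a live $A_z$ form an initial segment $\{1,\dots,r\}$. The case $r=0$ is trivial. Otherwise take $z$ live at time $r$ with $A_z\subseteq S$. If $\ell_r=P$, then $z=y$ and $u^*(S)=1$. If $\ell_r<P$, then (3) gives $u^*(S)\ge(\ell_r-2)/P\ge q_r$.

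For (c), the first $t$ queries are determined by $y_1,\dots,y_{\ell_t-1}$. Conditioning on these coordinates and on the rule's randomness fixes $u_t$. Each creator then lies in $K$ with probability at most
$$\prod_{j=\ell_t}^{P-1}\frac j{j+1}=\frac{\ell_t}P\le q_t+\frac3P.\qquad∎$$

**Proof of Theorem 5.1, part 2.** Apply Lemma D.1 with $q_t=((\alpha_1+\dots+\alpha_t)/T-\varepsilon)_+$. For $S\neq N$, property (b) gives
$$\bar v(S)=\frac{\alpha_1+\dots+\alpha_r}T\le q_r+\varepsilon\le u^*(S)+\varepsilon.$$
Hence $\varepsilon^*(\bar v)\le\varepsilon$. Properties (a) and (c) give the remaining claims. ∎

**Proof of Corollary 5.2.** A coalition with $\bar v(S)=a$ has $W_t(S)/T\ge a-1+t/T$. The upper bound follows by summing Theorem 5.1(1) with weights $\beta_t$.

For the lower bound, fix $a$. Put $a_t=(a-1+t/T)_+$ and $\alpha_t=T(a_t-a_{t-1})\in[0,1]$. Theorem 5.1(2) gives a coalition with pooled value at least $a$ and expected pay at most
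$$\sum_t\beta_t\Big(a-\varepsilon-1+\frac tT\Big)_++\frac3P\sum_t\beta_t.$$
For each rule, some fixed stream in the support is at least as bad as this average. Let $P\to\infty$.

If $\sum_t\beta_t\le1$, the expression being maximized is nondecreasing in $a$, so $a=1$ is optimal. Immediate payment gives $1-\frac1T\sum_t(t/T-\varepsilon)_+$. The subtracted term equals $(T+1)/(2T)$ at $\varepsilon=0$. In general it is an upper Riemann sum for $\int_0^1(x-\varepsilon)_+dx=(1-\varepsilon)^2/2$. For escrow, the limit is $1-\int_\rho^1x\,dx-\rho=(1-\rho)^2/2$. For subsidy, it is $\max_a(a-Ba^2/2)=1/(2B)$. ∎

**Proof of Theorem 5.3.** Fix $T$ and let $\varepsilon=\varepsilon^*(W_T/T)$. By (2), the vector $u^{*t}$ is feasible at time $t\le T$ with $c=1/T-2\varepsilon/t$. Since $W_t(S)\le t$, it follows that
$$u_t(S)\ge\frac{W_t(S)}T-2\varepsilon\qquad\text{whenever }W_t(S)\ge t/2.$$

Fix $S$ and put $\lambda=T-W_T(S)$, so that $W_t(S)\ge t-\lambda$. If $\lambda\ge T/2$, then $\bar v(S)\le1/2$ and we are done. Otherwise let $h=\lfloor2\lambda\rfloor$. Every $t>h$ has $W_t(S)\ge t/2$, and
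$$\sum_{t=h+1}^T(t-\lambda)=(T-h)\Big(\frac{T+h+1}2-\lambda\Big)\ge(T-2\lambda)\frac T2.$$
Hence $\bar u(S)\ge\frac12-\frac\lambda T-2\varepsilon=\bar v(S)-\frac12-2\varepsilon$. ∎

**Proof of Theorem 5.4.** With $\lambda$ as above, the rule pays $u_t(S)\ge W_t(S)/t\ge(1-\lambda/t)_+$. If $\lambda=0$, then $S$ receives everything. Otherwise, since this lower bound is nondecreasing in $t$,
$$\sum_{t=1}^Tu_t(S)\ge\int_\lambda^T\Big(1-\frac\lambda t\Big)dt=T-\lambda-\lambda\ln\frac T\lambda.$$
The deficit of $S$ is thus at most $\frac\lambda T\ln\frac T\lambda\le\frac1e$.

For the lower bound, let $h=\lfloor T/e\rfloor$. Apply Lemma D.1 with $\alpha_t=\mathbf 1[t>h]$ and $q_t=(1-h/t)_+$. For $S\ne N$ and every $t$, property (b) gives
$$\frac{W_t(S)}t=\frac{(\min(t,r)-h)_+}t\le q_{\min(t,r)}\le q_r\le u^*(S).$$
So $u^*$ lies in the core of every prefix. By (a) and (c), the expected deficit of $K$ is at least
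$$\frac1T\sum_{t=h+1}^T\frac ht-\frac3P,$$
which tends to $1/e$ as $T,P\to\infty$. ∎
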